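# How many bandwidths preserve the direction of an average derivative?

Claude

*Autonomous unpublished manuscript*

In a single-index model the average derivative is parallel to the index coefficient, but kernel smoothing can turn it. We call a bandwidth matrix neutral if the mean of the estimator stays parallel to the coefficient for every coefficient and every link. We count the neutral matrices when the regressors have a sufficiently smooth, compactly supported density in dimension $d\ge2$. The kernel is a Gaussian convolved with a compactly supported distribution, and may have any order. Then at most one matrix is neutral, unless the kernel is spherical and the design is elliptical, in which case the neutral matrices form a ray. An isolated neutral bandwidth does occur, even for the Gaussian kernel. The proof also shows that the heat flow of a compactly supported density is radial if its isotherms agree at two positive times.

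## 1. Average derivatives and the direction of an index

Let $Y$ be a response and $X\in\mathbb R^d$ a regressor with density $f$. In a single-index model,

$$m(x)=\mathrm E(Y\mid X=x)=g(x^T\beta), \tag{1.1}$$

with an unknown link $g$. The probit model is the case $g=\Phi(\alpha+\cdot)$. The density-weighted average derivative

$$\delta=\mathrm E(f(X)\nabla m(X))=-2\,\mathrm E(Y\nabla f(X)) \tag{1.2}$$

is a multiple of $\beta$. The average derivative estimator (ADE) of Powell, Stock, and Stoker (1989) is the sample version of the last expression, with a kernel estimate in place of $f$.

For a product kernel of order $k$ and a bandwidth $h\to0$, Härdle and Tsybakov (1993) found the leading terms of its mean squared error,

$$Q_1n^{-1}+Q_2n^{-2}h^{-d-2}+Q_3h^{2k}. \tag{1.3}$$

The last term is the squared bias, and it is the reason for small bandwidths and oscillating kernels. However, (1.1) identifies only the line through $\beta$, and bias along that line is harmless. Can the bandwidth be tuned so that the rest of the bias vanishes exactly, whatever $g$ and $\beta$ are? If so, in how many ways? We call such a bandwidth *neutral*.

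If the design and the kernel are both spherical, every scalar bandwidth is neutral. One might expect this to be the only example, up to linear changes of variables. We show that there are other examples. We also show that, for smooth compactly supported designs and the kernels described above, each of them has a *unique* neutral bandwidth among all bandwidth matrices.

Later work on the bandwidth of ADE has mostly followed (1.3) in letting $h\to0$ [see Powell and Stoker (1996) and Cattaneo, Farrell, Jansson, and Masini (2023)]. Stoker (1993) studied the bias of density derivative estimators at a fixed bandwidth. At the opposite extreme, least squares recovers the index under elliptical designs [Li and Duan (1989)], and Eaton (1986) characterized spherical laws by the underlying property of conditional means. His theorem corresponds to the limit $h\to\infty$ of our problem.

For the Gaussian kernel the question concerns level sets of the heat flow. Solutions whose level sets stay fixed over a time interval were studied by Alessandrini (1990) and classified by Magnanini and Marini (2016). Kawakami and Sakaguchi (2015) obtained radial symmetry of compactly supported data from similar level sets along an infinite sequence of times. Cavallina and Pinamonti (2026) also use infinitely many times, in a Dirichlet problem. For a Dirichlet problem with only two times, a recent preprint reports symmetry breaking [arXiv:2612.37865]. We know of no earlier theorem deriving symmetry from agreement of the isotherms at two times. Such a hypothesis permits no limit or derivative in time, so we use factorization of entire functions instead.

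At one bandwidth, and for $d=2$, neutrality is the stationary equation of an active scalar. For Riesz kernels, Gómez-Serrano, Park, Shi, and Yao (2021) proved radial symmetry when the superlevel sets are simply connected. Gómez-Serrano (2019) found nonradial patches bifurcating from annuli. Our results on a single bandwidth build on these two ideas.

Section 2 states the results. Sections 3 and 4 prove the two theorems. The lemmas and two complementary propositions are proved in the appendix.

## 2. The neutral bandwidths of ADE

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $\mathrm EY^2<\infty$. For a symmetric positive definite matrix $H$ put

$$\mathscr K_H(x)=(\det H)^{-1}\mathscr K(H^{-1}x),\qquad f_H=\mathscr K_H*f.$$

A scalar bandwidth $h$ stands for $H=hI$. The estimator is

$$\hat\delta_n=-\frac2{n^2}\sum_{i\ne j}Y_i\nabla\mathscr K_H(X_i-X_j),$$

and its mean is $(1-1/n)\delta_H$, where

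$$\delta_H=-2\int m(x)f(x)\nabla f_H(x)\,dx. \tag{2.1}$$

We call $H$ *neutral* if $\delta_H\in\mathbb R\beta$ in (1.1) for all $\beta\ne0$ and all bounded measurable $g$. Let $\mathscr N(f)$ be the set of neutral matrices.

A function is *spherical* if it depends only on the distance to some point. The design is *elliptical* if $H^{-1}X$ has a spherical density for some $H$. We write $a\wedge b$ for the matrix $(a_jb_l-a_lb_j)$, and $\varphi$ for the standard normal density on $\mathbb R^d$. We use the following assumptions.

(A1) $d\ge2$, and $f$ is compactly supported and continuously differentiable on $\mathbb R^d$.

(A2) $\mathscr K$ is real, even, integrable and continuously differentiable, with $\int\mathscr K=1$.

(A3) $\mathscr K=\varphi_\sigma*\mu$, where $\sigma>0$ and $\mu$ is a compactly supported Schwartz distribution.

(A4) If $\mu$ is supported at the origin, so that $\mathscr K=p\varphi_\sigma$ for a polynomial $p$, then $f\in C^D(\mathbb R^d)$, where $D$ is the degree of $p$ in $x_d$.

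Assumption (A3) covers the Gaussian kernel and every polynomial multiple of it. It also covers any compactly supported kernel after convolution with an arbitrarily narrow Gaussian. For the usual Gaussian-based kernel of order $k$ we have $D=k-2$, so (A4) asks for less than the $k+1$ derivatives assumed in (1.3).

**Theorem 1.** *Assume (A1)–(A4), and let $H_1\ne H_2$. The following are equivalent:*

*(i) $H_1$ and $H_2$ are both neutral;*

*(ii) $\nabla f_{H_1}\wedge\nabla f_{H_2}=0$ on some nonempty open set;*

*(iii) $H_2$ is a multiple of $H_1$, the kernel $\mathscr K$ is spherical, and $H_1^{-1}X$ has a spherical density.*

*Consequently $\mathscr N(f)$ is empty, a single matrix, or a ray $\{hH:h>0\}$. It is a ray if and only if the kernel is spherical and the design is elliptical.*

Two bandwidths cannot be replaced by one.

**Theorem 2.** *Let $d\ge2$ and $h>0$.*

*(a) For $\mathscr K=\varphi$ there is a compactly supported $C^\infty$ density $f$ with $\mathscr N(f)=\{hI\}$.*

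*(b) Let $\mathscr K(x)=\prod_jK(x_j)$ satisfy (A2), with $K$ even, $C^\infty$ near $0$, and $K(0)K''(0)\ne0$. Then $h$ is neutral for some compactly supported $C^\infty$ density $f$. If $\mathscr K$ also satisfies (A3) and is not spherical, then $\mathscr N(f)=\{hI\}$.*

*Estimation with a fixed bandwidth.* For fixed $H$, the estimator is $1-1/n$ times a U-statistic with a square integrable kernel. Hence $\mathrm E|\hat\delta_n-\delta_H|^2=O(1/n)$. If $H$ is neutral and $\delta_H\ne0$, the line through $\beta$ is therefore estimated at rate $n^{-1/2}$ in every dimension, whatever the order of the kernel.

If $H$ is not neutral, Lemma 1 shows that the estimated line is inconsistent in the probit model for Lebesgue almost every $(\alpha,\beta)$. Under (A1)–(A4), a nonelliptical design thus gives this inconsistency at every fixed bandwidth matrix, with at most one exception.

*The heat equation.* For $\mathscr K=\varphi$, the function $f_h$ solves $u_t=\Delta u$ at time $h^2/2$. Theorem 1 then says that if the isotherms at two positive times agree on an open set, the initial density is spherical. For this implication any compactly supported density will do, as the proof shows.

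*Designs without hollows.* The density constructed for Theorem 2(a) has a central hollow, and some hollow is unavoidable. The next statement adapts the symmetrization argument of Gómez-Serrano, Park, Shi, and Yao (2021, section 4) to our setting.

**Proposition 1.** *Assume (A1) and (A2). Let $\mathscr K$ be a strictly decreasing function of $|x|$, and let $\{f<c\}$ be connected for every $c>0$. If one scalar bandwidth is neutral, then $f$ is spherical.*

*Kernels with compact support.* Assumption (A3) cannot be dropped from Theorem 1. Take a product kernel whose factor $K$ is compactly supported and proportional to a Gaussian near $0$. All large $h$ are then neutral for a spherical design. A mixture of two distant translates of that design is nonelliptical, yet has an interval of neutral bandwidths. For the compactly supported product kernels used by Härdle and Tsybakov, we have the following weaker statement.

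**Proposition 2.** *Assume (A1) and (A2). Let $\mathscr K(x)=\prod_jK(x_j)$, with $K$ even, compactly supported, $C^2$ near $0$, and $K(0)K''(0)\ne0$. Then some scalar bandwidth is not neutral.*

## 3. Proof of Theorem 1

By Lemma 1, $H$ is neutral if and only if

$$\nabla f\wedge\nabla f_H=0\quad\text{on }\mathbb R^d. \tag{3.1}$$

Parallelism of gradients is preserved by linear changes of variables, so (iii) implies (i). Also, (i) implies (ii) on the nonempty open set $\{\nabla f\ne0\}$.

Assume (ii). Absorbing $\sigma$ into the bandwidths, we take $\sigma=1$. Let $\mu_H$ be the image of $\mu$ under $x\mapsto Hx$, and denote

$$u_i=f_{H_i},\qquad T_i=\mu_{H_i}*f,\qquad q_i(z)=z^TH_i^{-2}z.$$

Then $u_i=\varphi_{H_i}*T_i$ extends to $\mathbb C^d$ as

$$u_i=e^{-q_i/2}M_i,\qquad M_i(z)=\big\langle T_i(y),\ \varphi_{H_i}(y)\exp(z^TH_i^{-2}y)\big\rangle. \tag{3.2}$$

Since $T_i$ has compact support, $M_i$ is entire of exponential type. It is not identically zero, because $\int u_i=1$. By analytic continuation, $\nabla u_1\wedge\nabla u_2=0$ on $\mathbb C^d$.

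Lemma 3 shows first that $q_1$ and $q_2$ are proportional, and hence so are $H_1$ and $H_2$. After a linear change of variables and relabelling, we may assume that $H_i=h_iI$ with $h_1<h_2$. Put $t_i=h_i^2$. Lemma 3 leaves two cases:

(a) $u_1$ and $u_2$ are spherical about a common point;

(b) $|u_1|^{t_1}=c\,|u_2|^{t_2}$ on $\mathbb C^d$ for some $c>0$.

In case (a), move the common centre to the origin. The Fourier transforms $\hat{\mathscr K}(h_i\xi)\hat f(\xi)$ are radial, and each factor equals $1$ at $\xi=0$. With $\tau=h_1/h_2<1$, the ratio $\hat{\mathscr K}(\xi)/\hat{\mathscr K}(\tau\xi)$ is therefore radial near $0$. So is

$$\hat{\mathscr K}(\xi)=\prod_{j\ge0}\frac{\hat{\mathscr K}(\tau^j\xi)}{\hat{\mathscr K}(\tau^{j+1}\xi)},$$

and then so is $\hat f$. Both transforms are analytic, so they are radial everywhere. This gives (iii).

It remains to exclude case (b). There the Gaussian factors in (3.2) cancel, and

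$$|M_1|^{t_1}=c\,|M_2|^{t_2}. \tag{3.3}$$

Let $B$ be compact and convex. By the Paley–Wiener–Schwartz theorem [Hörmander (1990, theorem 7.3.1)], $\operatorname{supp}T_i\subset B$ if and only if, for some $C$ and $N$,

$$|M_i(z)|^{t_i}\le C(1+|z|)^N\exp\Big(\max_{y\in B}y^T\operatorname{Re}z\Big),\qquad z\in\mathbb C^d.$$

Thus (3.3) implies that the supports of $T_1$ and $T_2$ have the same convex hull.

Convex hulls of compact supports add under convolution [Hörmander (1990, theorem 4.3.3)]. Writing $B_\mu$ and $B_f$ for the hulls of the supports of $\mu$ and $f$, we get $h_1B_\mu+B_f=h_2B_\mu+B_f$. Comparison of support functions gives $B_\mu=\{0\}$. Hence $\mathscr K=p\varphi$, and (A4) applies.

Translate $f$ so that the maximum of $y_d$ on its support is $0$. Write $x=(x',x_d)$, and let $p_D(x')\not\equiv0$ be the coefficient of $x_d^D$ in $p$. Set

$$\Lambda(\lambda)=\int e^{\lambda y_d}f(y)\,dy,\qquad \psi(\lambda)=\log\big(\lambda^D\Lambda(\lambda)\big).$$

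As $r\to\infty$, uniformly in $|x'|\le1$,

$$u_i(x',r)=c_i\,r^De^{-r^2/(2t_i)}\Lambda(r/t_i)\,\big[Z_i(x',\nu_{i,r})+O(1/r)\big]. \tag{3.4}$$

Here $c_i>0$, the probability measure $\nu_{i,r}$ is proportional to $e^{ry_d/t_i}f(y)\,dy$, and

$$Z_i(x',\nu)=\int p_D\Big(\frac{x'-y'}{h_i}\Big)\exp\Big(-\frac{|x'-y'|^2+y_d^2}{2t_i}\Big)\nu(dy).$$

Let $\nu$ be any probability measure on $\operatorname{supp}f$. Then $Z_i(\cdot,\nu)$ is the convolution of a nonzero polynomial multiple of a Gaussian with a nonzero compactly supported measure. Its Fourier transform is a product of two nonzero entire functions, so $Z_i(\cdot,\nu)\not\equiv0$. Being analytic, it does not vanish identically on the unit ball.

The maximum of $|Z_i(\cdot,\nu)|$ on that ball is weakly continuous in $\nu$. By weak compactness it is bounded away from $0$ and $\infty$. Hence (3.4) gives

$$t_i\log\max_{|x'|\le1}|u_i(x',r)|=-\frac{r^2}2+t_i\psi(r/t_i)+O(1).$$

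Put $\gamma=t_2/t_1>1$. From (b) we obtain $|\gamma^{-1}\psi(\gamma\lambda)-\psi(\lambda)|\le C$ for all $\lambda\ge\lambda_0$. Iteration yields

$$|\gamma^{-j}\psi(\gamma^j\lambda)-\psi(\lambda)|\le\frac{C\gamma}{\gamma-1},\qquad j\ge1. \tag{3.5}$$

For every $\epsilon>0$ we have $e^{-\epsilon\lambda}\mathrm P(X_d>-\epsilon)\le\Lambda(\lambda)\le1$, and this probability is positive. So $\psi(\lambda)=o(\lambda)$. Letting $j\to\infty$ in (3.5) shows that $\psi$ is bounded on $[\lambda_0,\infty)$.

On the other hand, $f\in C^D$ vanishes on $\{y_d\ge0\}$, so Taylor's formula gives $f(y)\le C|y_d|^D$. Then $\Lambda(\lambda)=O(\lambda^{-D-1})$ and $\psi(\lambda)\to-\infty$. (If $D=0$, dominated convergence gives $\psi\to-\infty$ without any smoothness of $f$.) This contradiction excludes (b) and proves Theorem 1. ∎

## 4. Proof of Theorem 2

If $h$ is neutral for $X$, then $ch$ is neutral for $cX$. Also, (3.1) is unchanged when $f$ is multiplied by a constant. We may therefore ignore normalization and choose the bandwidth freely.

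We deform the level sets of a spherical function. Let $S$ be the unit sphere, and let $J\subset(0,\infty)$ consist of one or two disjoint compact intervals. Take $\rho\in C^\infty$ supported in $J$, and put $F(r)=\int_r^\infty\rho$.

Let $v\in C(J\times S)$ be small, with mean zero over $S$ for each $r$. For a smooth kernel $\kappa$ define

$$\Omega_r=\{s\omega:\omega\in S,\ 0\le s<r+v(r,\omega)\},\qquad f_v=\int_J\rho(r)1_{\Omega_r}\,dr,\qquad u_v=\kappa*f_v, \tag{4.1}$$

$$\mathscr F(v)(r,\omega)=\Pi\,\big[u_v\big((r+v(r,\omega))\omega\big)\big], \tag{4.2}$$

where $\Pi$ subtracts the mean over $\omega$. Only the values of $\kappa$ on a fixed ball are used. Since

$$u_v(x)=\int_J\int_S\rho(s)\int_0^{s+v(s,\eta)}\kappa(x-t\eta)\,t^{d-1}\,dt\,d\eta\,ds,$$

the map $\mathscr F$ is smooth near $0$ in the supremum norm. By Lemma 4, a small zero of $\mathscr F$ gives a smooth solution of (3.1), provided that the radial derivative of $u_v$ does not vanish at radii near $J$.

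*Part (b).* Take $J=[1,2]$, a nonzero $\rho\ge0$, and functions $v$ that are even in $\omega$. The kernel

$$\kappa_\varepsilon(x)=\varepsilon^{-2}\big(\mathscr K(\varepsilon x)-\mathscr K(0)\big)$$

extends smoothly to $\varepsilon=0$ on bounded sets. The limit is $\kappa_0(x)=c|x|^2$, with $c=K(0)^{d-1}K''(0)/2\ne0$. Because $f_v$ is even, for $\varepsilon=0$ we have

$$u_v(x)=c|x|^2\int f_v+\text{const}.$$

Hence $\mathscr F(0)=0$, and $D\mathscr F(0)v=2c(\int f_0)\,rv$ is invertible. The implicit function theorem gives zeros $v_\varepsilon\to0$ of $\mathscr F$ as $\varepsilon\to0$. By Lemma 4, the bandwidth $1/\varepsilon$ is neutral for $f_{v_\varepsilon}$ when $\varepsilon>0$ is small. Theorem 1 gives the last assertion of (b).

*Part (a).* Now let $\kappa=\varphi$. For a spherical harmonic $Y_\ell$ of degree $\ell$, the Funk–Hecke formula gives

$$s^{d-1}\int_S\varphi(r\omega-s\eta)Y_\ell(\eta)\,d\eta=G_\ell(r,s)Y_\ell(\omega),$$

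where

$$G_\ell(r,s)=s^{d-1}(rs)^{1-d/2}e^{-(r^2+s^2)/2}I_{\ell+d/2-1}(rs).$$

For $z>0$, the modified Bessel function $I_\nu(z)$ is positive and strictly decreasing in $\nu\ge0$. Thus $G_1>G_2>\cdots>0$. The expansion

$$I_\nu(z)=\frac{e^z}{\sqrt{2\pi z}}\Big(1-\frac{4\nu^2-1}{8z}+O(z^{-2})\Big)$$

shows that, as $R\to\infty$,

$$(G_1-G_2)(R,R)\sim\frac{d+1}{2\sqrt{2\pi}\,R^2},\qquad G_\ell(1,R)+G_\ell(R,1)=O(e^{-R^2/4}).$$

Fix $R>1$ so large that

$$(G_1-G_2)(1,1)>(G_1+G_2)(1,R),\qquad (G_1-G_2)(R,R)>(G_1+G_2)(R,1).$$

By the first inequality we can choose $\theta_0\in(0,1)$ with

$$\theta_0(G_1-G_2)(1,1)<G_1(1,R)<\theta_0G_1(1,1).$$

Let $J=J_1\cup J_2$, where $J_1$ and $J_2$ are short intervals centred at $1$ and $R$. Let $\rho_i$ be a smooth probability density that is positive exactly on the interior of $J_i$. Denote

$$a_\ell(r)=\int\rho_1(s)G_\ell(r,s)\,ds,\qquad b_\ell(r)=\int\rho_2(s)G_\ell(r,s)\,ds.$$

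If the intervals are short enough, continuity gives

$$a_1-a_2>b_1+b_2\ \text{ on }J_1,\qquad b_1-b_2>a_1+a_2\ \text{ on }J_2, \tag{4.3}$$

$$0<\theta_0a_1-b_1<\theta_0a_2\ \text{ on }J_1. \tag{4.4}$$

For $\theta\in[\theta_0,1]$ take $\rho=\rho_2-\theta\rho_1$. The profile $F$ rises from $1-\theta$ to $1$ across $J_1$ and falls to $0$ across $J_2$, so it is nonnegative. The function $u_0$ is radial. By the divergence theorem its radial derivative is

$$u_0'(r)=-\int\rho(s)G_1(r,s)\,ds=\theta a_1(r)-b_1(r).$$

By (4.3) and (4.4), this is positive on $J_1$ and negative on $J_2$.

Let $\mathscr B$ be the Banach space of those $v$ that have mean zero and depend on $\omega$ only through $|\omega_d|$. Their harmonic expansions contain one zonal harmonic of each even degree $\ell\ge2$. Near $0\in\mathscr B$ define

$$\Psi_\theta(v)=v-\mathscr F(v)/u_0'.$$

This map takes values in $\mathscr B$, and $\Psi_\theta(0)=0$. We seek a nonzero fixed point.

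The derivative $L=D\Psi_\theta(0)$ is the compact operator

$$Lv(r,\omega)=-\frac1{u_0'(r)}\int_J\int_S\rho(s)\varphi(r\omega-s\eta)v(s,\eta)s^{d-1}\,d\eta\,ds.$$

It preserves each harmonic degree. The functions $\rho$ and $-u_0'$ have the same sign on the interior of $J$. After changing the sign of functions on $J_1$, the action of $L$ in degree $\ell$ is therefore

$$L_\ell y(r)=\frac1{|u_0'(r)|}\int_JG_\ell(r,s)\,y(s)\,|\rho(s)|\,ds.$$

This is a compact, strongly positive operator on $C(J)$. By the Krein–Rutman theorem, the spectral radius $\lambda(\theta)$ of $L_2$ is a positive, algebraically simple eigenvalue with a strictly positive eigenfunction [Deimling (1985, theorem 19.3)]. For $\ell\ge4$ the spectral radius of $L_\ell$ is at most

$$\lambda(\theta)\max_{J\times J}(G_4/G_2)<\lambda(\theta).$$

Projecting a generalized eigenvector on each harmonic shows that $\lambda(\theta)$ is algebraically simple for $L$ on $\mathscr B$ as well. Normalize its eigenvector $y_\theta$ by $y_\theta(R,e_d)=1$. The pair $(y_\theta,\lambda(\theta))$ is continuous in $\theta$.

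At $\theta=1$, (4.3) says that $L_21<1$ on $J$. At $\theta=\theta_0$, (4.4) gives $L_21_{J_1}\ge c\,1_{J_1}$ for some $c>1$. Hence

$$\lambda(1)<1<\lambda(\theta_0). \tag{4.5}$$

Consider the equations

$$\varepsilon^{-1}\Psi_\theta(\varepsilon y)=\lambda y,\qquad y(R,e_d)=1, \tag{4.6}$$

in the unknowns $(y,\lambda)$. They extend smoothly to $\varepsilon=0$, where $(y_\theta,\lambda(\theta))$ solves them. Their linearization at that solution is

$$(\dot y,\dot\lambda)\mapsto\big((L-\lambda(\theta))\dot y-\dot\lambda y_\theta,\ \dot y(R,e_d)\big).$$

It is invertible by algebraic simplicity and the Fredholm alternative.

Apply the implicit function theorem along the compact interval $[\theta_0,1]$. For all small $\varepsilon$ it gives a continuous solution $(y(\theta,\varepsilon),\lambda(\theta,\varepsilon))$ of (4.6). Fix a small $\varepsilon\ne0$. By (4.5) and the intermediate value theorem, $\lambda(\theta,\varepsilon)=1$ for some $\theta$. Then $v=\varepsilon y(\theta,\varepsilon)$ satisfies $\mathscr F(v)=0$. By Lemma 4, $f_v$ is smooth and the bandwidth $1$ is neutral for it.

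The function $f_v$ is even, so it could be spherical only about $0$. It decreases strictly along rays across the outer shell. Its level set at height $F(R)$ in that shell is $\{(R+v(R,\omega))\omega:\omega\in S\}$. This is not a sphere about $0$, since $v(R,\cdot)$ has mean zero and $v(R,e_d)=\varepsilon$. So $f_v$ is not spherical, and Theorem 1 gives $\mathscr N(f_v)=\{I\}$. ∎

## Appendix

**Lemma 1.** *Assume (A1) and (A2). Then $H$ is neutral if and only if (3.1) holds. If $H$ is not neutral, then in the model $m(x)=\Phi(\alpha+x^T\beta)$ we have $\beta\wedge\delta_H\ne0$ for almost every $(\alpha,\beta)\in\mathbb R^{d+1}$.*

*Proof.* The convolution $f_H$ is $C^2$. Let $G$ be a primitive of $g$, and put $V=\nabla f\wedge\nabla f_H$. Integration by parts in (2.1) gives

$$\beta\wedge\delta_H=-2\int\nabla[G(x^T\beta)]\wedge(f\nabla f_H)\,dx=2\int G(x^T\beta)V(x)\,dx. \tag{A.1}$$

So $V=0$ implies neutrality.

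In the probit model the right side of (A.1) is real analytic in $(\alpha,\beta)$. If it vanishes on a set of positive measure, it vanishes identically. Two differentiations in $\alpha$ then give $\int\Phi'(\alpha+x^T\beta)V(x)\,dx=0$. Multiply by $e^{-i\alpha}$ and integrate over $\alpha$. This yields $\int e^{ix^T\beta}V(x)\,dx=0$ for every $\beta$, so $V=0$. Both remaining claims follow. ∎

The next lemma is a form of a classical factorization [Stein (1956); cf. Eremenko and Rubel (1996) for one variable]. We include a proof.

**Lemma 2.** *Let $u_1,u_2$ be nonconstant entire functions on $\mathbb C^d$ with $\nabla u_1\wedge\nabla u_2=0$. Then $u_i=A_i\circ w$, where $w$ is entire on $\mathbb C^d$ and $A_1,A_2$ are entire on $\mathbb C$.*

*Proof.* Let $\mathscr R$ be the set of all irreducible germs of analytic curves at points of $\mathbb C^2$. Each germ has an injective Puiseux parametrization $\gamma$. The maps $t\mapsto(\text{germ of }\gamma\text{ at }t)$ are charts that make $\mathscr R$ a one-dimensional complex manifold. It is Hausdorff, since distinct irreducible germs at a point meet only at that point. The two coordinates of the base point are holomorphic functions on $\mathscr R$.

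Put $U=(u_1,u_2)$ and fix $z^0$. Choose linear coordinates $z=(z_1,z')$ such that $u_1$ is nonconstant on the $z_1$-line through $z^0$. By Weierstrass preparation, $z\mapsto(u_1(z),z')$ is a finite branched covering from a neighbourhood of $z^0$ onto a polydisc.

Form the monic polynomial whose roots are the values of $u_2$ on the fibre over $(\zeta,z')$. Its coefficients are holomorphic. Off the branch locus, $(u_1,z')$ are local coordinates, and the hypothesis says that in them $u_2$ does not depend on $z'$. So the coefficients depend on $\zeta$ only. Thus $U$ maps a neighbourhood of $z^0$ into an analytic curve.

The ring of holomorphic germs is an integral domain, so the germ of $U$ maps into one irreducible germ $\Gamma(z^0)$. This germ is unique, because $U$ is nonconstant. If $\gamma$ parametrizes it, then $\gamma^{-1}\circ U$ is continuous, and holomorphic off the proper analytic set $\{U=U(z^0)\}$. It is therefore holomorphic. Hence $\Gamma:\mathbb C^d\to\mathscr R$ is holomorphic and nonconstant.

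Lift $\Gamma$ to a map $w$ into the universal cover of the component of $\mathscr R$ containing its image. The base point coordinates lift to holomorphic functions $A_i$ with $u_i=A_i\circ w$. The cover is not the sphere, because $A_1$ is nonconstant. It is not the disc, by Liouville's theorem. By uniformization it is $\mathbb C$. ∎

We need four classical facts about entire functions of one variable. The third is due to Pólya (1926); for the others see Boas (1954, chs. 2, 3 and 5).

(F1) A function of exponential type that is $O(e^{-cs^2})$ as $s\to+\infty$, with $c>0$, vanishes identically.

(F2) (Wiman) If $A$ is nonconstant and has order less than $1/2$, then $\limsup_{r\to\infty}\min_{|v|=r}|A(v)|=\infty$.

(F3) If $A$ has positive order and $A\circ W$ has finite order, then $W$ is a polynomial.

(F4) (Hadamard) A nonzero function of finite order with $O(r^a)$ zeros in $|v|\le r$ equals $e^PE$, where $P$ is a polynomial and $E$ has order at most $a$. An entire quotient of two functions of order at most $1$ has order at most $1$.

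Combining (F2) with (F3) is a familiar device in factorization theory [cf. Goldstein (1970)].

**Lemma 3.** *Let $d\ge2$ and $u_i=e^{-q_i/2}M_i$, $i=1,2$. Suppose that $q_i$ is a real positive definite quadratic form, and that $M_i\not\equiv0$ is entire of exponential type and real on $\mathbb R^d$. If $\nabla u_1\wedge\nabla u_2=0$, then $q_2=\tau q_1$ for some $\tau>0$, and one of the following holds:*

*(a) for some $a\in\mathbb R^d$, both $u_i$ are functions of $q_1(x-a)$ on $\mathbb R^d$;*

*(b) $|u_2|=c|u_1|^\tau$ on $\mathbb C^d$ for some $c>0$.*

*Proof.* On $\mathbb R^d$ we have $u_i(x)=O(e^{-c|x|^2})$, so $u_i$ is nonconstant. Write $u_i=A_i\circ w$ by Lemma 2. Fix $x^0\in\mathbb R^d$ with $u_1(x^0)u_2(x^0)\ne0$.

*Case 1: $A_1$ has order less than $1/2$.* Let $U_i(\zeta)$ and $W(\zeta)$ be the restrictions of $u_i$ and $w$ to the line $x^0+\zeta e_1$. They are nonconstant, and $A_1(W(s))\to0$ as $s\to+\infty$.

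By (F2) there are arbitrarily large circles on which $|A_1|>1$. For large $s$ the curve $W(s)$ cannot cross them, so it is bounded. Its set of limit points is connected and consists of zeros of $A_1$. Hence $W(s)$ converges to a point $v_0$, which is a zero of both $A_1$ and $A_2$. Let $k_1,k_2$ be the multiplicities. The decay of $U_1$ gives

$$W(s)-v_0=O(e^{-cs^2})\quad\text{for some }c>0. \tag{A.2}$$

The function $Q=A_1A_2'/(A_2A_1')$ is holomorphic at $v_0$, with value $\tau=k_2/k_1$. On our line,

$$e^{(q_1+q_2)/2}(U_1U_2'-\tau U_2U_1')=\big[e^{(q_1+q_2)/2}U_2U_1'\big]\,\big(Q(W)-\tau\big).$$

Both the left side and the factor in square brackets are entire of exponential type. By (A.2) and (F1), the left side vanishes identically.

Since $W$ is nonconstant, it follows that $k_1A_1A_2'=k_2A_2A_1'$. Hence $u_2^{k_1}=c\,u_1^{k_2}$ on $\mathbb C^d$, with $c\ne0$. Equivalently,

$$c\exp\big((k_1q_2-k_2q_1)/2\big)=M_2^{k_1}/M_1^{k_2}.$$

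Applying (F4) on each complex line through $x^0$ gives $q_2=\tau q_1$. So (b) holds.

*Case 2: $A_1$ has order at least $1/2$.* The function $u_1$ has order at most $2$ on every complex line. By (F3), $w$ is a polynomial on every line through $x^0$. Almost every direction avoids the zeros of all the nonzero homogeneous Taylor components of $w$ at $x^0$. So there are only finitely many such components, and $w$ is a polynomial, of degree $\ell\ge1$, say.

Take a line through $x^0$ on which $w$ has degree $\ell$. Every $v\in\mathbb C$ has a preimage on this line of size $O(1+|v|^{1/\ell})$. It follows that both $A_i$ have finite order. By Jensen's formula for $M_i$ on this line, $A_i$ has $O(r^{1/\ell})$ zeros in $|v|\le r$.

By (F4), $A_i=e^{P_i}E_i$ with $E_i$ of order at most $1/\ell$. Thus

$$\exp\big(P_i(w)+q_i/2\big)=M_i/E_i(w).$$

On every line through $x^0$ the numerator and denominator are nonzero and have order at most $1$. By (F4), the polynomial $P_i(w)+q_i/2$ is affine. Completing the square gives

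$$P_i(w(z))=c_i-\tfrac12q_i(z-a_i),\qquad a_i\in\mathbb C^d.$$

The gradients of $u_1$, $u_2$, $q_1(z-a_1)$ and $q_2(z-a_2)$ are therefore all multiples of $\nabla w$. The quadratic terms in $\nabla q_1(z-a_1)\wedge\nabla q_2(z-a_2)=0$ show that $q_1$ and $q_2$ are proportional.

For real $x$, the imaginary part of $\nabla u_i(x)\wedge\nabla q_1(x-a_1)=0$ gives

$$\nabla u_i(x)\wedge\nabla q_1(\operatorname{Im}a_1)=0.$$

If $\operatorname{Im}a_1\ne0$, then $u_i$ is constant on a family of parallel hyperplanes. Its decay would force $u_i=0$. So $a_1$ is real, and (a) follows. ∎

**Lemma 4.** *In (4.1) and (4.2), suppose that the closed $2\epsilon$-neighbourhoods of the intervals of $J$ are disjoint and lie in $(0,\infty)$. Suppose that $\sup|v|<\epsilon$, that $\mathscr F(v)=0$, and that $\partial_su_v(s\omega)\ne0$ for all $\omega$ and all $s$ in those neighbourhoods. Then $f_v\in C^\infty$ and $\nabla f_v\wedge\nabla u_v=0$. Moreover, $r+v(r,\omega)$ is strictly increasing in $r$, and $f_v((r+v(r,\omega))\omega)=F(r)$.*

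*Proof.* Work near one interval of $J$. Let $s(c,\omega)$ be the smooth inverse of $s\mapsto u_v(s\omega)$, and let $\bar s(c)$ be its mean over $\omega$. The derivative $\partial_cs$ has constant sign, so $\bar s$ has a smooth inverse.

The equation $\mathscr F(v)=0$ means that $r+v(r,\omega)=s(c(r),\omega)$ for some function $c(r)$. Averaging over $\omega$ gives $r=\bar s(c(r))$. Hence

$$r+v(r,\omega)=s(\bar s^{-1}(r),\omega),$$

which is smooth and strictly increasing in $r$.

Near the shell $\bigcup_r\partial\Omega_r$, a point $x$ belongs to $\Omega_r$ exactly when $\bar s(u_v(x))<r$. So $f_v=F\circ\bar s\circ u_v$ there. Off the shells $f_v$ is locally constant. All the claims follow. ∎

*Proof of Proposition 1.* Let $u=f_h$. By (3.1), the field $\chi(f)\nabla u$ is curl-free for every $\chi\in C^1$. Bounded pointwise approximation shows that $1_{\{f>c\}}\nabla u$ is curl-free as a distribution. For $c>0$ it is therefore the gradient of a Lipschitz function $p_c$.

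By connectedness, $p_c$ is constant on the closure of $\{f<c\}$. That closure contains $\{f=c\}$ unless $c$ is a local minimum value of $f$. There are only countably many such values, since each is the minimum of $f$ on a rational ball.

Fix a unit vector $e$. For every other $c>0$, and every maximal open segment $I\subset\{f>c\}$ parallel to $e$, we get $\int_I\partial_eu=0$. Let $dI$ denote integration over $c$ and over lines parallel to $e$, followed by summation over these segments. Then $\int(\int_I\psi)\,dI=\int\psi f$ for continuous $\psi$. Define

$$B(I,I')=\int_I\int_{I'}\partial_e\mathscr K_h(x-y).$$

This function is antisymmetric and absolutely integrable, and $\int B(I,I')\,dI'=\int_I\partial_eu=0$. If $b(I)$ is the $e$-coordinate of the midpoint of $I$, it follows that

$$\iint\big(b(I)-b(I')\big)B(I,I')\,dI\,dI'=0. \tag{A.3}$$

For given $I,I'$ put $\Delta=b(I)-b(I')$. Let $z\perp e$ be the displacement between their lines, and put $\kappa(s)=\mathscr K_h(se+z)$. Let $\tau$ be the convolution of the indicators of two centred intervals of lengths $|I|$ and $|I'|$. Then

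$$B(I,I')=\int_0^\infty\kappa'(s)\,[\tau(\Delta-s)-\tau(\Delta+s)]\,ds.$$

For $\Delta>0$ the bracket is nonnegative, and positive on an interval. Since $\kappa$ is strictly decreasing on $(0,\infty)$, we have $B(I,I')<0$. By antisymmetry, the integrand in (A.3) is negative whenever $\Delta\ne0$.

So $b(I)$ is constant almost everywhere, and $f$ is symmetric about a hyperplane orthogonal to $e$. This hyperplane must contain $\mathrm EX$. As $e$ was arbitrary, $f$ is spherical. ∎

*Proof of Proposition 2.* Suppose that every $h$ is neutral, and take $\mathrm EX=0$. As $h\to\infty$,

$$h^{d+2}\nabla f_h(x)\to K(0)^{d-1}K''(0)\,x.$$

By (3.1), $f(x)=F(|x|)$ for some $F$. Let $R$ be the outer radius of the support, and choose $r\in(0,R)$ with $F'(r)\ne0$. Again by (3.1), every $f_h$ is constant on the sphere $|x|=r$.

Let $Y$ be a spherical harmonic of positive degree. By the Funk–Hecke formula,

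$$\int_Sf(r\omega-s\eta)Y(\omega)\,d\omega=c(s)Y(\eta),\qquad c(s)=\int_Sf(r\omega-s\eta)P(\omega^T\eta)\,d\omega,$$

where $P$ is a polynomial with $P(1)=1$. The function $c$ is continuous and vanishes for $s\ge r+R$. It is positive for $s$ slightly below $r+R$, since then only $\omega$ close to $\eta$ contribute.

Put $k_Y(s)=\int_S\mathscr K(s\eta)Y(\eta)\,d\eta$. Then

$$0=\int_Sf_h(r\omega)Y(\omega)\,d\omega=\int_0^\infty k_Y(s)\,c(hs)\,s^{d-1}\,ds,\qquad h>0.$$

Multiply by $h^{z-1}$, with $0<\operatorname{Re}z<d$, and integrate over $h$. This gives

$$\int_0^\infty k_Y(s)s^{d-1-z}\,ds\cdot\int_0^\infty c(s)s^{z-1}\,ds=0.$$

Both factors are analytic, and the second is not identically zero. By uniqueness of the Mellin transform, $k_Y=0$. Since $Y$ was arbitrary, $\mathscr K$ is spherical.

But for some $s$ close to the upper end of the support of $K$ we have $\mathscr K(s,s,0,\dots,0)\ne0$ and $\mathscr K(\sqrt2s,0,\dots,0)=0$. This is a contradiction. ∎

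## References

Alessandrini, G., 1990, Matzoh ball soup: A symmetry result for the heat equation, Journal d'Analyse Mathématique 54, 229–236.

Boas, R.P., 1954, Entire functions (Academic Press, New York, NY).

Cattaneo, M.D., M.H. Farrell, M. Jansson, and R. Masini, 2023, Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators, arXiv:2301.00277.

Cavallina, L. and A. Pinamonti, 2026, A discrete-time overdetermined problem for the heat equation, arXiv:2604.20430.

Deimling, K., 1985, Nonlinear functional analysis (Springer-Verlag, Berlin).

Eaton, M.L., 1986, A characterization of spherical distributions, Journal of Multivariate Analysis 20, 272–276.

Eremenko, A. and L.A. Rubel, 1996, The arithmetic of entire functions under composition, Advances in Mathematics 124, 334–354.

Goldstein, R., 1970, On factorisation of certain entire functions, Journal of the London Mathematical Society (2) 2, 221–224.

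Gómez-Serrano, J., 2019, On the existence of stationary patches, Advances in Mathematics 343, 110–140.

Gómez-Serrano, J., J. Park, J. Shi, and Y. Yao, 2021, Symmetry in stationary and uniformly rotating solutions of active scalar equations, Duke Mathematical Journal 170, 2957–3038.

Härdle, W. and A.B. Tsybakov, 1993, How sensitive are average derivatives?, Journal of Econometrics 58, 31–48.

Hörmander, L., 1990, The analysis of linear partial differential operators I, 2nd ed. (Springer-Verlag, Berlin).

Kawakami, T. and S. Sakaguchi, 2015, When does the heat equation have a solution with a sequence of similar level sets?, Annali di Matematica Pura ed Applicata 194, 1595–1605.

Li, K.-C. and N. Duan, 1989, Regression analysis under link violation, Annals of Statistics 17, 1009–1052.

Magnanini, R. and M. Marini, 2016, The Matzoh ball soup problem: A complete characterization, Nonlinear Analysis 131, 170–181.

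Pólya, G., 1926, On an integral function of an integral function, Journal of the London Mathematical Society 1, 12–15.

Powell, J.L., J.H. Stock, and T.M. Stoker, 1989, Semiparametric estimation of index coefficients, Econometrica 57, 1403–1430.

Powell, J.L. and T.M. Stoker, 1996, Optimal bandwidth choice for density-weighted averages, Journal of Econometrics 75, 291–316.

Stein, K., 1956, Analytische Zerlegungen komplexer Räume, Mathematische Annalen 132, 63–93.

Stoker, T.M., 1993, Smoothing bias in density derivative estimation, Journal of the American Statistical Association 88, 855–863.

Symmetry breaking in a two-time overdetermined problem for the Dirichlet temperature in Euclidean space, 2026, preprint, arXiv:2612.37865.
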